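# The Sharp Lipschitz Constant of Scaled Cosine Similarity Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the Lipschitz constant of scaled cosine similarity attention (SCSA), the attention module of LipsFormer. For $N$ tokens and inverse temperature $\tau$, the original bound has order $\tau N^2$, and later results on dot-product attention give order $\tau\sqrt N$. We show that in the usual parameter range the Euclidean constant of every generic head is $\nu\epsilon^{-1/2}\tau\sqrt{N/2}\,\|W^K\|_2$, up to an explicit error. For $N=196$, $\tau=12$ and weights of unit norm, our upper and lower bounds differ by less than $0.6\%$. In the same range we find the $\ell_\infty$ constant exactly for even $N$. For arbitrary $N$, $\tau$ and $p\in[1,\infty]$, we determine the $\ell_p$ constant up to an absolute factor. In particular, the supremum of the Euclidean constant over all lengths has order $e^\tau$, a factor $\tau$ below the known lower bound for dot-product attention with the same score range. We also find the exact asymptotics throughout $1\ll N\ll e^{2\tau}$, and a tight bound for residual stacks.

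## 1 Introduction

The Lipschitz constant of an attention layer limits how much the layer can amplify a perturbation or a gradient. For dot-product attention it is infinite [1]. Qi et al. [2] therefore built LipsFormer on SCSA, which normalizes queries, keys and values with a smoothing parameter $\epsilon$ and scales the output by $\nu$. Their Theorem 1 states that

$$
\operatorname{Lip}_2(\mathrm{SCSA})\le \nu\epsilon^{-1/2}\big(2N(N-1)\tau\|W^K\|_2+2(N-1)\tau\|W^Q\|_2+2N\|W^V\|_2\big), \tag{1}
$$

together with an $\ell_\infty$ bound that is also quadratic in $N$.

Work bearing on this estimate falls into three groups. (1) *Sharper softmax estimates.* Softmax is $\frac12$-Lipschitz [3, 4], and Nair [4] used this to roughly halve the first two terms of (1). (2) *Attention on a ball.* Castin et al. [5] proved an $O(\sqrt N)$ bound for dot-product attention on bounded tokens, with examples of the same growth. Their results give $O((1+\tau)\sqrt N)$ and $e^{O(\tau)}$ for SCSA. (3) *Token-wise norms.* Measuring only the largest token removes $N$ from the upper bound [6, 7, 8, 9]. None of these results identifies the constant of SCSA.

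In this paper, we use the fact that a normalized vector cannot be both long and sensitive. A key that attracts much attention has a small derivative, and so does a value that contributes much to the output. Tracking this trade-off gives upper bounds that explicit inputs match. We obtain the following results.

- **Sharp constants (Theorem 1).** In the usual parameter range we find $\operatorname{Lip}_p$ up to a relative error $O(1/N+Ne^{-\tau})$, and $\operatorname{Lip}_\infty$ exactly for even $N$.
- **All lengths and temperatures (Theorems 2 and 3).** We find $\operatorname{Lip}_p$ up to an absolute factor for every generic head, and its exact asymptotics below the length $e^{2\tau}$.
- **Residual stacks (Theorem 4).** The single-layer constant gives the correct exponent for the worst-case stack.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $x_+=\max(x,0)$. An input $X\in\mathbb R^{N\times D}$ has rows $x_1,\dots,x_N$, where $N\ge2$. For inputs, outputs and their perturbations, $\|\cdot\|_p$ is the entrywise $\ell_p$ norm, and $\operatorname{Lip}_p$ refers to this norm. For a weight matrix, $\|\cdot\|_2$ is the spectral norm. The Lipschitz constant of a $C^1$ map is the supremum of the operator norm of its derivative.

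**Definition 1** ([2]). Let $\nu,\tau,\epsilon>0$, let $W^Q,W^K,W^V\in\mathbb R^{D\times d}$, and put $\phi(y)=y/\sqrt{|y|^2+\epsilon}$. Set

$$
q_i=\phi(W^{Q\top}x_i),\qquad k_i=\phi(W^{K\top}x_i),\qquad v_i=\phi(W^{V\top}x_i).
$$

The $i$-th row of $\mathrm{SCSA}(X)$ is

$$
f_i=\nu\sum_jP_{ij}v_j,\qquad P_{ij}=\frac{e^{\tau q_i\cdot k_j}}{\sum_l e^{\tau q_i\cdot k_l}}.
$$

For a given $p\in[1,\infty]$, define

$$
a=\max_{\|h\|_p=1}|W^{Q\top}h|,\qquad b=\max_{\|h\|_p=1}|W^{K\top}h|,\qquad c=\max_{\|h\|_p=1}|W^{V\top}h|.
$$

For $p=2$ these are the spectral norms. We state our results for the normalized constant $\Lambda_p$, given by

$$
\operatorname{Lip}_p(\mathrm{SCSA})=\nu\epsilon^{-1/2}\chi\,\Lambda_p,\qquad \chi=d^{(1/p-1/2)_+}.
$$

Note that $\chi=1$ for $p\ge2$.

## 3 An Assumption for Tightness

Our upper bounds for SCSA hold for all weights. The matching lower bounds hold for each individual head that satisfies the following condition.

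**Assumption 1.** The matrix $[W^Q\ W^K\ W^V]\in\mathbb R^{D\times3d}$ has rank $3d$.

If $3d\le D$, almost all weights satisfy it. With the standard choice $d=D/(\text{number of heads})$, this covers layers with at least three heads.

The square case $d=D\ge6$ is covered in the worst-case sense. Take a head of width two that satisfies Assumption 1, rescale it to have any prescribed $a,b,c>0$, and append zero columns. For $p\ge2$, appending these columns leaves $\Lambda_p$ unchanged. Our lower bounds therefore also limit any estimate for square weights that depends on them only through $a,b,c$.

## 4 Sharp Lipschitz Constants

### 4.1 Attention Modules

#### 4.1.1 Normalization

For $\epsilon=1$, the Jacobian of $\phi$ at a point with image $u$ is the symmetric matrix

$$
J(u)=\sqrt{1-|u|^2}\,(I-uu^\top),\qquad \|J(u)\|_2\le\sqrt{1-|u|^2}.
$$

Its action in a given direction is governed by the even function

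$$
g(s)=\begin{cases}(1-s^2)^{3/2},& s^2\le\frac12,\\[2pt] \dfrac{1-s^2}{2|s|},&\frac12\le s^2\le1.\end{cases}
$$

**Lemma 1.**

1. If $|\xi|=1$ and $|u|<1$, then $|J(u)\xi|\le g(\xi\cdot u)\le1-(\xi\cdot u)^2$.
2. Let $|z|=1$ and $s\in[0,1)$, with $d\ge2$ or $s=0$. There are $\xi,u$ with $|\xi|=1$, $|u|<1$, $\xi\cdot u=s$ and $J(u)\xi=g(s)z$.
3. On $[0,1]$ we have $-\frac32\le g'\le0$ and $1-s\le g(s)\le\frac32(1-s)$.

#### 4.1.2 Softmax Averaging

The next lemma lets us absorb the derivative of the values into the derivative of the softmax.

**Lemma 2.** Let $\pi$ be a probability vector, let $t\in[-1,1]^N$, and put

$$
\bar t=\sum_j\pi_jt_j,\qquad m_j(\gamma)=\pi_j\big(|t_j-\bar t|+\gamma(1-t_j^2)\big).
$$

Then $\sum_jm_j(\gamma)\le1$ for $0\le\gamma\le\frac12$, and $\max_jm_j(\gamma)\le\frac12$ for $0\le\gamma\le\frac14$.

Appendix A proves both lemmas.

#### 4.1.3 Scaled Cosine Similarity Attention

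Let $\theta_N=1$ for even $N$ and $\theta_N=1-N^{-2}$ for odd $N$.

**Theorem 1.** For all weights and $1\le p<\infty$,

$$
\Lambda_p\le\Big(\frac N2\max\{\tau b,4c\}^p+(\tau a)^p\Big)^{1/p},\qquad \Lambda_\infty\le\max\{\tau a,\tau b,2c\}.
$$

Under Assumption 1,

$$
\Lambda_p\ge\frac{\tau b\,(N/2)^{1/p}}{1+(N/2-1)e^{-\tau}},\qquad \Lambda_\infty\ge\theta_N\,\tau\max\{a,b\}.
$$

Appendix B contains the proof. In particular, under Assumption 1 and $4\|W^V\|_2\le\tau\|W^K\|_2$,

$$
\operatorname{Lip}_2(\mathrm{SCSA})=(1+\delta)\,\frac{\nu\tau}{\sqrt\epsilon}\sqrt{\frac N2}\,\|W^K\|_2,\qquad -\frac{Ne^{-\tau}}2\le\delta\le\frac{\|W^Q\|_2^2}{N\|W^K\|_2^2}.
$$

For $p=\infty$, even $N$ and $2c\le\tau\max\{a,b\}$, the two bounds coincide:

$$
\operatorname{Lip}_\infty(\mathrm{SCSA})=\nu\epsilon^{-1/2}\tau\max\{a,b\}.
$$

#### 4.1.4 Long Sequences

Once $N$ exceeds $e^\tau$, a key can attract a fixed share of attention only by moving toward the unit sphere, where it is less sensitive. To describe the effect, put

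$$
M=\min\{N,e^{2\tau}\},\qquad \Delta=(2\tau-\log N)_+.
$$

**Theorem 2.** For $N\ge2$, $\tau>0$ and $1\le p\le\infty$, let

$$
\Phi=\tau a+M^{1/p}\big(\min\{\tau,\,p+\Delta\}\,b+c\big).
$$

Then $\Lambda_p\le3\Phi$ for all weights. Under Assumption 1 with $d\ge2$, also $\Lambda_p\ge\Phi/44$.

Thus, for a fixed generic head, $\sup_N\Lambda_2=\Theta(e^\tau)$. Below the length $e^{2\tau}$ we can also identify the leading coefficient.

**Theorem 3.** Suppose that Assumption 1 holds, $d\ge2$, $p<\infty$ and $\Delta\ge2$. Put $s_*=(\tau^{-1}\log N-1)_+$ and $G=\tau g(s_*)$. Then

$$
b\big(G-\tfrac32\log G-1\big)\le(2/N)^{1/p}\Lambda_p\le b(G+3p)+2c+(2/N)^{1/p}\tau a.
$$

Consequently, for fixed weights and $p$, as $N\to\infty$ and $Ne^{-2\tau}\to0$,

$$
\Lambda_p=(1+o(1))\;\tau b\,(N/2)^{1/p}\;g\Big(\Big(\frac{\log N}{\tau}-1\Big)_+\Big).
$$

The formula changes at $\log N=\tau$ and at $\log N=(1+1/\sqrt2)\tau$. Theorems 2 and 3 are proved in Appendices C and D.

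### 4.2 Lipschitz Constant of a Residual Stack

Consider $F=T_L\circ\dots\circ T_1$, where

$$
T_l(X)=\mathcal C_l\big(X+L^{-1}F_l(X)\big).
$$

Here $\mathcal C_l$ is the identity or the token-wise centering $I-\frac1D\mathbf 1\mathbf 1^\top$. The latter is CenterNorm at initialization without the factor $D/(D-1)$, which the analysis in [2] also omits.

Put $\kappa=\nu\tau\epsilon^{-1/2}$. Each branch $F_l$ is one of the following:

- a head $\mathrm{SCSA}(X)W^O$ whose four weight matrices have spectral norm at most one;
- a token-wise map that is $\kappa$-Lipschitz in the Euclidean norm.

**Theorem 4.** If $\tau\ge2$, then

$$
\operatorname{Lip}_2(F)\le\sqrt N(1+\kappa/L)^L\le\sqrt N e^\kappa.
$$

If moreover $\kappa\ge1$, $D\ge5$, and $N\le e^\tau$ is even, then for every $L$ some such stack has $\operatorname{Lip}_2(F)\ge\frac1{12}\sqrt N(1+\kappa/L)^L$.

The proof is in Appendix E. For the same stacks, Theorems 1 and 2 of [2] give $\exp(\Theta(\kappa N^2))$.

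## 5 Numerical Comparison

The table evaluates the bounds on $\Lambda_2$ for $a=b=c=1$ and $\tau=12$, the value of $\tau$ used in [2].

| Bound | $N=49$ | $N=196$ |
|---|---:|---:|
| Qi et al. [2] | 57,698 | 922,352 |
| Nair [4] | 29,498 | 463,736 |
| Castin et al. [5], applied as in Appendix G | 1,516 | 3,026 |
| **Theorem 1, upper bound** | **60.60** | **119.40** |
| **Theorem 1, lower bound** | **59.38** | **118.72** |

## 6 Conclusion

We have determined the Lipschitz constant of a generic SCSA head up to an absolute factor for all lengths, temperatures and $\ell_p$ norms. We have also found its leading coefficient for $1\ll N\ll e^{2\tau}$. At usual settings, the Euclidean constant depends on the weights almost entirely through $\|W^K\|_2$. We have not found the leading coefficient for $N\gtrsim e^{2\tau}$. Particular heads that violate Assumption 1, such as tied heads, may have smaller constants.

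## Appendix

We have $\mathrm{SCSA}_{\nu,\epsilon}(X)=\nu\,\mathrm{SCSA}_{1,1}(X/\sqrt\epsilon)$. We therefore take $\nu=\epsilon=1$ in Appendices A–D.

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Put $s=\xi\cdot u$ and $\lambda=1-|u|^2\in(0,1-s^2]$. Then

$$
|J(u)\xi|^2=\lambda|\xi-su|^2=\lambda(1-s^2-s^2\lambda).
$$

The maximum over $\lambda$ occurs at $1-s^2$ if $s^2\le\frac12$, and at $(1-s^2)/(2s^2)$ otherwise. In both cases it equals $g(s)^2$. The inequality $g(s)\le1-s^2$ is immediate from the definition. This proves part 1.

If $d\ge2$, every $\lambda\in(0,1-s^2]$ is attained by some $u$ with $\xi\cdot u=s$. Choose the maximizing one. Since $J(Ou)O\xi=OJ(u)\xi$ for orthogonal $O$, we can rotate $J(u)\xi$ into the direction $z$. If $s=0$, take $u=0$ and $\xi=z$. This proves part 2.

On the two pieces of $[0,1]$, the function $-g'$ equals $3s\sqrt{1-s^2}$ and $(1+s^{-2})/2$, respectively. Both lie in $[0,\frac32]$. Since $g(1)=0$, it follows that $g(s)\le\frac32(1-s)$. On the first piece,

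$$
g(s)^2/(1-s)^2=1+s(2-2s^2-s^3)\ge1.
$$

On the second, $g(s)=(1-s)\frac{1+s}{2s}\ge1-s$. ∎

*Proof of Lemma 2.* The weights increase with $\gamma$, so it suffices to treat the endpoints. We have $|x|\le(1+x^2)/2$ and $\sum_j\pi_j(t_j-\bar t)^2\le\sum_j\pi_jt_j^2$. Hence

$$
\sum_jm_j(\tfrac12)\le\tfrac12\Big(1+\sum_j\pi_jt_j^2\Big)+\tfrac12\Big(1-\sum_j\pi_jt_j^2\Big)=1.
$$

Now fix $j$ and put $r=|t_j|$. Since $|t_j-\bar t|\le(1-\pi_j)(1+r)$,

$$
m_j(\tfrac14)\le(1+r)\,\pi_j\Big(\frac{5-r}4-\pi_j\Big)\le\frac{(1+r)(5-r)^2}{64}.
$$

The last expression has derivative $3(5-r)(1-r)/64\ge0$ on $[0,1]$ and equals $\frac12$ at $r=1$. ∎

## B Proof of Theorem 1

A dot above a symbol denotes its derivative in a direction $H$ with rows $h_j$. Thus $\dot q_j=J(q_j)W^{Q\top}h_j$, and likewise for keys and values. Differentiating the softmax gives

$$
\dot f_i=\sum_jP_{ij}\dot v_j+\tau\sum_jP_{ij}(v_j-f_i)\big(\dot q_i\cdot k_j+q_i\cdot\dot k_j\big). \tag{2}
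$$

Put $A_j=|W^{Q\top}h_j|$, $B_j=|W^{K\top}h_j|$ and $C_j=|W^{V\top}h_j|$. These are at most $a\|h_j\|_p$, $b\|h_j\|_p$ and $c\|h_j\|_p$, respectively.

### B.1 Upper Bounds

Fix $i$ and a unit vector $w$ with $w\cdot\dot f_i=|\dot f_i|$. We apply Lemma 2 with $\pi_j=P_{ij}$ and $t_j=w\cdot v_j$, so that $\bar t=w\cdot f_i$. Lemma 1 gives $|w\cdot\dot v_j|\le(1-t_j^2)C_j$. By (2),

$$
|\dot f_i|\le\sum_j\pi_j(1-t_j^2)C_j+\tau\sum_j\pi_j|t_j-\bar t|\,\big|\dot q_i\cdot k_j+q_i\cdot\dot k_j\big|. \tag{3}
$$

The vectors $(\sqrt{1-|q_i|^2},|q_i|)$ and $(|k_j|,\sqrt{1-|k_j|^2})$ have unit length. Cauchy–Schwarz therefore gives

$$
\big|\dot q_i\cdot k_j+q_i\cdot\dot k_j\big|\le\sqrt{1-|q_i|^2}\,|k_j|A_i+|q_i|\sqrt{1-|k_j|^2}\,B_j\le\max\{A_i,B_j\}.
$$

Consequently, for every $\gamma>0$,

$$
|\dot f_i|\le\sum_jm_j(\gamma)\max\{\tau A_i,\tau B_j,C_j/\gamma\}.
$$

Taking $\gamma=\frac12$, we get

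$$
|\dot f_i|\le\max_j\max\{\tau A_i,\tau B_j,2C_j\}, \tag{4}
$$

which proves the bound on $\Lambda_\infty$.

For $\gamma=\frac14$, the weights sum to at most one and each is at most $\frac12$. Jensen's inequality gives

$$
|\dot f_i|^p\le\sum_jm_j(\tfrac14)\max\{\tau A_i,\tau B_j,4C_j\}^p\le(\tau A_i)^p+\frac12\sum_j\max\{\tau B_j,4C_j\}^p. \tag{5}
$$

Summing over $i$ and using $\|\dot f_i\|_p\le\chi|\dot f_i|$ proves the bound on $\Lambda_p$.

### B.2 Lower Bounds

Define

$$
\mu(n,s)=\frac{ne^{\tau(1+s)}}{ne^{\tau(1+s)}+N-n}.
$$

This is the total attention received by $n$ keys of similarity $s$ when the remaining keys have similarity $-1$.

**Lemma 3.** Under Assumption 1, the following hold for $1\le p\le\infty$.

1. $\Lambda_p\ge\theta_N\tau\max\{a,b\}$.
2. $\Lambda_p\ge\tau b\,g(s)\,\mu(n,s)(N/n)^{1/p}$ for even $n\in[2,N]$ and $s\in[0,1)$, provided $d\ge2$ or $s=0$.
3. $\Lambda_p\ge3^{-3/2}c\,\mu(n,1)(N/n)^{1/p}$ for every integer $n\in[1,N]$.

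*Proof.* By Assumption 1, the map $x\mapsto(W^{Q\top}x,W^{K\top}x,W^{V\top}x)$ is onto. Hence all $3N$ vectors $q_j,k_j,v_j$ can be prescribed independently in the open unit ball.

For fixed $H$, expression (2) extends continuously to the closed ball, with $J=0$ on the sphere. The inequality $\|\dot f\|_p\le\chi\Lambda_p\|H\|_p$ passes to this limit. We may therefore also prescribe unit vectors, and their derivatives in (2) vanish.

Let $w$ be the first coordinate vector if $p\ge2$, and $\mathbf 1/\sqrt d$ if $p<2$. Then $|w|=1$, and $\|y\|_p\ge\chi|w\cdot y|$ for all $y\in\mathbb R^d$ by Hölder's inequality. Suppose that $H$ has $n$ rows of unit $\ell_p$ norm, that its other rows vanish, and that $w\cdot\dot f_i\ge\eta\ge0$ for all $i$. Then

$$
\Lambda_p\ge\eta\,(N/n)^{1/p}. \tag{6}
$$

We apply (6) to the configurations below. Put $\sigma_j=(-1)^j$. Its mean $\bar\sigma$ over $j\le N$ satisfies $1-\bar\sigma^2=\theta_N$. In each configuration, $h$ satisfies $\|h\|_p=1$ and attains the relevant one of $a,b,c$, and $z$ is a Euclidean unit vector.

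*Part 1.* Let $W^{Q\top}h=az$. For every $j$ take

$$
q_j=0,\qquad k_j=\sigma_jz,\qquad v_j=\sigma_jw,\qquad h_j=h.
$$

Attention is uniform, and (2) gives

$$
\dot f_i=\frac{\tau a}N\sum_j(\sigma_j-\bar\sigma)\sigma_j\,w=\theta_N\tau a\,w.
$$

Next let $W^{K\top}h=bz$, and take $q_j=z$, $k_j=0$, $v_j=\sigma_jw$ and $h_j=\sigma_jh$. The same calculation gives $\dot f_i=\theta_N\tau b\,w$.

*Part 2.* Let $W^{K\top}h=bz$, and take $\xi,u$ from Lemma 1(2). Set every query equal to $\xi$, and

$$
(k_j,v_j,h_j)=\begin{cases}(u,\ \sigma_jw,\ \sigma_jh),&j\le n,\\(-\xi,\ 0,\ 0),&j>n.\end{cases}
$$

Since $n$ is even, $f_i=0$. All $\dot q_j$ and $\dot v_j$ vanish. For $j\le n$ we have $\xi\cdot\dot k_j=\sigma_jb\,g(s)$. Thus $\dot f_i=\tau b\,g(s)\mu(n,s)\,w$.

*Part 3.* Let $W^{V\top}h=cz$, with the sign of $h$ chosen so that $\zeta=w\cdot z\ge0$. If $z\ne w$, put $u=\sqrt{2/3}\,(w-z)/|w-z|$. Then

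$$
w^\top J(u)z=\frac1{\sqrt3}\Big(\zeta+\frac{1-\zeta}3\Big)\ge3^{-3/2}. \tag{7}
$$

If $z=w$, the same lower bound holds with $u=0$.

Set all queries equal to $w$ and all values equal to $u$. Take $(k_j,h_j)=(w,h)$ for $j\le n$ and $(k_j,h_j)=(-w,0)$ otherwise. Then $\dot f_i=c\,\mu(n,1)J(u)z$, and (7) gives the claim. ∎

Part 1, together with part 2 for $n=2$ and $s=0$, completes the proof of Theorem 1. ∎

## C Proof of Theorem 2

For $p=\infty$ we have $\Phi=\tau a+\tau b+c$. The claim then follows from Theorem 1 and Lemma 3(3) with $n=N$.

Let $p<\infty$, and define

$$
\Gamma=\max_{0\le s\le1}\tau g(s)\min\{N/2,\ 2e^{\tau(1+s)}\}^{1/p},\qquad \ell=\min\{\tau,p+\Delta\}.
$$

### C.1 The Size of $\Gamma$

Put $y=\tau(1-s)\in[0,\tau]$. Lemma 1 gives $y\le\tau g(s)\le\frac32y$. The minimum in the definition of $\Gamma$ is within a factor two of

$$
\min\{N,e^{2\tau-y}\}=Me^{-(y-\Delta)_+}.
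$$

The function $ye^{-(y-\Delta)_+/p}$ is at most $\tau$ on $[0,\tau]$. It is also at most $\Delta+p$, because $y\le\Delta+(y-\Delta)_+$ and $xe^{-x/p}\le p$ for $x\ge0$. At $y=\ell$ it is at least $\ell/e$. Therefore

$$
\frac1{2e}M^{1/p}\ell\le\Gamma\le3M^{1/p}\ell. \tag{8}
$$

### C.2 Upper Bound

Fix $i$ and use the notation of Appendix B.1. Write $q_i=\rho\xi$ with $|\xi|=1$ and $0\le\rho\le1$, and put $s_j=\xi\cdot k_j$. Every score in row $i$ is at least $-\tau$. Hence

$$
N\pi_j\le\min\{N,e^{\tau(1+|s_j|)}\}\le M.
$$

Let $m_j=m_j(0)$. These weights sum to at most one, and $m_j\le\min\{\frac12,2\pi_j\}$. Since $g$ is even,

$$
\tau g(s_j)(Nm_j)^{1/p}\le\Gamma.
$$

We have $|\dot q_i\cdot k_j|\le A_i$, and Lemma 1 gives $|q_i\cdot\dot k_j|\le g(s_j)B_j$. By (3) and Jensen's inequality,

$$
\begin{aligned}
|\dot f_i|&\le\tau A_i+\Big(\sum_jm_j\big(\tau g(s_j)B_j\big)^p\Big)^{1/p}+\Big(\sum_j\pi_jC_j^p\Big)^{1/p}\\
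&\le\tau a\|h_i\|_p+N^{-1/p}\big(\Gamma b+M^{1/p}c\big)\|H\|_p.
\end{aligned}
$$

Minkowski's inequality over $i$, with $\|\dot f_i\|_p\le\chi|\dot f_i|$, yields

$$
\Lambda_p\le\tau a+\Gamma b+M^{1/p}c. \tag{9}
$$

By (8), this is at most $3\Phi$.

### C.3 Lower Bound

We bound the three terms of $\Phi$ separately.

*Queries.* Since $\theta_N\ge\frac89$, Lemma 3(1) gives $\tau a\le\frac98\Lambda_p$.

*Keys.* Let $s$ attain the maximum in $\Gamma$. Then $s<1$, since $g(1)=0$. Put

$$
E=e^{\tau(1+s)},\qquad R=\min\{N/2,2E\}\ge1,\qquad n=2\lfloor N/(2R)\rfloor.
$$

Then $n\ge2$ and $N/(2R)\le n\le N/R$. It follows that $nE\ge N/4$, so $\mu(n,s)\ge\frac15$. Lemma 3(2) gives $\Gamma b\le5\Lambda_p$. By (8), $M^{1/p}\ell b\le10e\Lambda_p$.

*Values.* Put $n=\lfloor N/M\rfloor\ge N/(2M)$. Then $ne^{2\tau}\ge N/2$, so $\mu(n,1)\ge\frac13$. Lemma 3(3) gives $M^{1/p}c\le9\sqrt3\,\Lambda_p$.

Adding the three estimates, we obtain $\Phi\le(\frac98+10e+9\sqrt3)\Lambda_p\le44\Lambda_p$. ∎

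## D Proof of Theorem 3

Lemma 1 gives

$$
G\ge\tau(1-s_*)=\min\{\tau,\Delta\}\ge\Delta/2\ge1.
$$

*Upper bound.* We have

$$
(2/N)^{1/p}\Gamma=\max_{0\le s\le1}\tau g(s)\min\{1,4e^{\tau(1+s)}/N\}^{1/p}.
$$

For $s\ge s_*$ the expression is at most $G$, because $g$ is decreasing. If $s<s_*$, then $s_*>0$ and $e^{\tau(1+s_*)}=N$. With $x=\tau(s_*-s)$, the expression is then at most

$$
(G+\tfrac32x)\min\{1,4e^{-x}\}^{1/p}\le G+6xe^{-x/p}\le G+3p.
$$

The upper bound follows from (9) and $M\le N$.

*Lower bound.* Take $n=2$ and $s=s_*+\tau^{-1}\log G$ in Lemma 3(2). We have $s<1$, because $\log G<\frac23G\le\tau(1-s_*)$. Also $e^{\tau(1+s)}\ge NG$, so $\mu(2,s)\ge1-1/G$. Finally, $\tau g(s)\ge G-\frac32\log G>0$. The product of these two bounds is at least $G-\frac32\log G-1$.

*Asymptotics.* If $Ne^{-2\tau}\to0$, then $\Delta\to\infty$ and hence $G\to\infty$. It remains to check that $\tau N^{-1/p}=o(G)$. If $s_*=0$, then $\tau N^{-1/p}=GN^{-1/p}$. Otherwise $N\ge e^\tau$, and $\tau N^{-1/p}\le p$. ∎

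## E Proof of Theorem 4

*Upper bound.* Put $\|X\|_*=\max_i|x_i|$. By (4), rescaling and $\tau\ge2$, every attention branch is $\kappa$-Lipschitz in this norm. So is every token-wise branch, and centering is nonexpansive. Thus $F$ is $(1+\kappa/L)^L$-Lipschitz in $\|\cdot\|_*$. The claim follows from $\|X\|_*\le\|X\|_2\le\sqrt N\|X\|_*$.

*Lower bound.* Choose orthonormal $u_1,\dots,u_4\in\mathbb R^D$ orthogonal to $\mathbf 1$. Centering fixes their span. Put $\beta=\kappa/L$ and $L_0=\lceil1/\beta\rceil\le L$. We use heads of width one, padded with zeros if necessary:

$$
(W^Q,W^K,W^V,W^{O\top})=\begin{cases}(u_1,u_3,u_2,u_4),&l\le L_0,\\(u_4,u_2,u_2,u_4),&l>L_0.\end{cases}
$$

Let $\sigma_j=(-1)^j$, $R>0$ and $r=R/\sqrt{R^2+\epsilon}$. Consider the input

$$
x_j=R\big(u_1+\sigma_ju_2-1_{\{j>2\}}u_3\big).
$$

In both types of layer the values are $\sigma_jr$. Each attention row is constant on $\{1,2\}$ and on $\{3,\dots,N\}$. Since $N$ is even, every branch outputs zero. The input is therefore fixed by every $T_l$.

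Now consider perturbations of the form $h_j=1_{\{j\le2\}}\sigma_ju_3+yu_4$. By (2), the derivative of each layer preserves this form and changes only $y$.

- For $l\le L_0$, only the first two keys move. The derivative maps $y$ to $y+\beta r^2\mu_r$, where $\mu_r=2/(2+(N-2)e^{-\tau r^2})$.
- For $l>L_0$, only the queries move. The derivative maps $y$ to $(1+\beta r^2)y$.

Start from $y=0$, so that $\|H\|_2=\sqrt2$, and let $R\to\infty$. Since $N\le e^\tau$, the limit of $\mu_r$ is at least $\frac23$. We obtain

$$
\operatorname{Lip}_2(F)\ge\tfrac23\sqrt{N/2}\;L_0\beta\,(1+\beta)^{L-L_0}.
$$

Here $L_0\beta\ge\max\{1,\beta\}\ge(1+\beta)/2$ and $(1+\beta)^{L_0-1}\le e$. The right side is thus at least $\sqrt N(1+\beta)^L/(3\sqrt2\,e)$. Finally, $3\sqrt2\,e<12$. ∎

## F Multi-head and Windowed Attention

The argument of Appendix B.1 is unchanged by fixed additive score biases or masks, provided each query sees at least one key. The sum in (5) then runs over the visible keys.

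Suppose that each key is visible to at most $n$ queries, and that the heads share $\nu,\tau,\epsilon$. Take $p=2$ in (5), bound the squared maximum by the sum of squares, and sum over rows and heads. For the concatenated output this gives

$$
\operatorname{Lip}_2\le\nu\epsilon^{-1/2}\Big(\tau^2\|W^Q\|_2^2+\frac n2\big(\tau^2\|W^K\|_2^2+16\|W^V\|_2^2\big)\Big)^{1/2},
$$

where each $W$ now concatenates the matrices of all heads. No factor depending on the number of heads appears.

## G Comparison with Existing Works

**Bounds stated for SCSA.** Nair [4, Theorem 3] gives $\Lambda_2\le N^2\tau b+N\tau a+2Nc$. For fixed weights and $\tau$, Theorem 1 improves both this and (1) by a factor of order $N^{3/2}$. A conditional upper bound for a network with cosine attention also appears in [11].

The $\ell_\infty$ estimate of [2] needs a correction in large dimension. For $d=D$, $W^Q=W^K=0$ and $W^V=I$, it asserts $\Lambda_\infty\le2N$. Take all tokens equal and perturb each by $\mathbf 1$. Then (7) gives $\Lambda_\infty\ge\sqrt{D/27}$, which exceeds $2N$ when $D>108N^2$. The step that fails is the bound of $2$ on the induced $\ell_\infty$ norm of $I-uu^\top$.

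**Dot-product attention.** For tokens of norm at most $R$, score matrix $A$ and value matrix $V$, Castin et al. [5, Theorem 3.3] prove the bound

$$
\sqrt3\,\|V\|_2\big(\|A\|_2^2R^4(4N+1)+N\big)^{1/2}.
$$

Apply it to the tokens $(q_i,k_i,v_i)$, with $R=\sqrt3$, $\|A\|_2=\tau$ and $\|V\|_2=1$. For $a=b=c=\epsilon=1$, the map $x_i\mapsto(q_i,k_i,v_i)$ is $\sqrt3$-Lipschitz. This gives $\Lambda_2\le3(9\tau^2(4N+1)+N)^{1/2}$, the entry in Section 5. The upper order $\tau\sqrt N$ is thus already a consequence of their work.

Their Proposition 3.6, with $A=-I$ and $R^2=\tau$, gives a lower bound of order $\tau e^\tau$ for scores in $[-\tau,\tau]$. Hence the $O(e^\tau)$ bound of Theorem 2 cannot be obtained by multiplying a general dot-product bound by the Lipschitz constant of the normalization.

**Ingredients of the proofs.** The case $\gamma=0$ of Lemma 2 restates known softmax estimates [4, 9], and $\theta_N$ is the sensitivity of a uniform attention row computed in [9]. Our test configurations adapt the zero query of [1], the unbalanced clusters of [5] and the two-point distribution of [3, 4]. Chen et al. [10] study how normalization attenuates gradients at large tokens. The maximum-token norm in Appendix E comes from [6, 7, 8, 9], and its conversion to the Euclidean norm is standard. Theorem 4 adds the optimal exponent $\kappa$ and the matching stack.
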